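# THE PRICE OF NESTED SIMPLICIAL REFINEMENT FOR PIECEWISE LINEAR RELAXATIONS OF MINLPs: A SLICING STRATEGY AND A MATCHING LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large adaptively refined piecewise linear relaxations of a mixed-integer nonlinear program (MINLP) must become, compared with the best relaxation in hindsight. The nonlinearities are Lipschitz functions of a fixed number $d\ge2$ of variables, and $\epsilon$ is the feasibility tolerance. Suppose that $N$ simplices suffice to prove a dual bound when their error bands are widened by a factor of five plus $\epsilon$. We give a local refinement strategy that reaches this bound with $N^d\exp(O(\sqrt{\log(1/\epsilon)}))$ simplices per nonlinearity and is compatible with the incremental method. For $N$ between a multiple of $\sqrt{\log(1/\epsilon)}$ and a small power of $1/\epsilon$, this is optimal in the worst case, up to the constant in the exponent. The lower bound covers all strategies that produce nested simplicial meshes and see the linear constraints only through the solutions of the relaxations. In contrast, for $d=2$, every combination of red refinement and longest-edge bisection can require $\Omega(\epsilon^{-1/2})$ triangles when $N=O(\sqrt{\log(1/\epsilon)})$.

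## 1. Introduction

A non-convex MINLP can be relaxed to a mixed-integer linear program (MIP) by triangulating the domain of each nonlinearity and enclosing its graph in an error band over each simplex [10]. Burlacu, Geißler, and Schewe [5] turn this into a global method. They solve the MIP, subdivide the simplices selected by its solution, and repeat. They prove convergence for the longest-edge bisection. Burlacu [4] treats the red refinement of Freudenthal [9] and asks how much can be gained by combining the two.

The guarantees in [4, 5], like those for the box-based method in [11], count the cells of a uniformly fine mesh. They grow polynomially in $1/\epsilon$ even if a few well-placed simplices would prove the desired bound. Instance-dependent guarantees are known for the number of evaluations in Lipschitz optimization [2]. Good partitions are computed by a max-min problem in [12], and anisotropic bisection for approximating a known function is studied in [7]. These works do not determine how close adaptive refinement can come to the best triangulation for a given MINLP.

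In this paper, we answer this question for Lipschitz nonlinearities of fixed dimension $d\ge2$. The benchmark is the number $N$ of simplices, of arbitrary shape, that prove a given dual bound with widened error bands (Definition 2.1). Our strategy subdivides only selected simplices, does not know $N$, and needs at most
$$N^d\exp\big(O(\sqrt{\log(1/\epsilon)})\big)\tag{1}$$
simplices per nonlinearity. The second factor grows more slowly than every power of $1/\epsilon$. For $d=2$, one edge bisection per function and iteration is enough.

We prove a lower bound of the same form for $C\sqrt{\log(1/\epsilon)}\le N\le\epsilon^{-c}$, where $c$ and $C$ depend on $d$. It applies to strategies that may be randomized, know the nonlinearities, and subdivide any simplices in any way. They may not read the linear constraints or undo a subdivision. In particular, no such strategy has a size polynomial in $N$ and $\log(1/\epsilon)$.

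Our strategy learns a short list of hyperplanes. This part adapts the online set cover algorithm of Alon et al. [1]. Reweighting hyperplanes goes back to work on range searching [6], and related learning problems are treated in [3]. Offsetting a constant loss per level by a large branching factor is familiar from partition trees [14]. The new ingredients are a slicing step that keeps the refinement tree shallow while using few distinct hyperplanes, and a doubling argument showing that the loss per level cannot be avoided.

Section 2 fixes the setting, and Section 3 proves (1). Section 4 treats the incremental method and bisections. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We consider problems of the form
$$\min\{c^\top x:\ Ax\le b,\ \ y_f=f(x_f)\text{ for all }f\in\mathcal F,\ \ x\in\mathbb R^q\times\mathbb Z^p\},\tag{P}$$
where $Ax\le b$ bounds all variables. The vector $x_f$ consists of $d$ entries of $x$, and $y_f$ is a further entry. After scaling, every $f$ has the domain $D=[0,1]^d$ and is $\Lambda$-Lipschitz in the maximum norm. We assume $d\ge2$ and $0<\epsilon\le\Lambda/2$. Unless indicated otherwise, implied constants depend only on $d$.

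A *mesh* of a set is a finite family of $d$-simplices with disjoint interiors whose union is that set. Hanging nodes are allowed, as they are under local red refinement. For a simplex $S$, let $\phi_S$ be the affine interpolant of $f$ at its vertices, and let $e_S=\max_S|f-\phi_S|$. The graph of $f$ over $S$ is relaxed to a polytope $R_S$, determined by $f$ and $S$, with
$$\{(x,f(x)):x\in S\}\subseteq R_S\subseteq\{(x,y):x\in S,\ |y-\phi_S(x)|\le e_S\}.$$
The usual error bands are of this type. Given meshes $\mathcal T=(\mathcal T_f)_{f\in\mathcal F}$ of $D$, the MIP $\Pi(\mathcal T)$ replaces $y_f=f(x_f)$ by $(x_f,y_f)\in\bigcup_{S\in\mathcal T_f}R_S$. An infeasible problem has value $+\infty$.

**Algorithm 2.1** Adaptive refinement, following [4, 5]

1. Solve $\Pi(\mathcal T)$. Stop if it is infeasible.
2. Call $f$ *violated* if $|y_f-f(x_f)|>\epsilon$. If no function is violated, return the solution.
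3. For each violated $f$, *select* a simplex $S_f\in\mathcal T_f$ with $(x_f,y_f)\in R_{S_f}$.
4. Subdivide simplices according to the refinement strategy and go to Step 1.

Our strategies start from the standard triangulation of $D$ into $d!$ simplices around the main diagonal. In Step 4 they subdivide at least one selected simplex and no unselected one.

**Definition 2.1.** Let $\Pi^+(\mathcal T^*)$ be the relaxation on meshes $\mathcal T^*$ that uses, over each simplex $P$, the widened band
$$|y-\phi_P(x)|\le5e_P+\epsilon.$$
We call $\mathcal T^*$ a *certificate* for $z\in\mathbb R\cup\{+\infty\}$ if $\Pi^+(\mathcal T^*)$ has value at least $z$. Its *size* is $\sum_f|\mathcal T_f^*|$.

**Definition 2.2.** The *cost* of a strategy for $z$ is $\max_f|\mathcal T_f|$ in the first iteration in which $\Pi(\mathcal T)$ has value at least $z$. It is infinite if there is no such iteration.

For our strategies, the number of iterations up to that point is at most $|\mathcal F|$ times the cost.

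Finally, we call a mesh *ordered* if its simplices are arranged in a sequence, each with distinct entry and exit vertices, such that every exit is the next entry. These are properties (O1) and (O2) of [4]. They allow the error bands to be modeled by the generalized incremental method [10, 13].

## 3. Convergence Result

Fix an integer $B\ge9d^2$ and put
$$\rho=\frac{\epsilon}{8\Lambda},\qquad\delta=\frac{\rho^2}5,\qquad M=(2/\delta)^{d(d+1)},\qquad r=\lceil3\ln M\rceil.$$
Let $\mathcal A$ be the set of affine functions $g(x)=a^\top x+a_0$ with $\|a\|_1\le2$ and $|a_0|\le2$. Let $\mu$ be the uniform probability measure on their coefficient vectors. For $v\in D$, obtain $\hat v$ by rounding all coordinates down to multiples of $\delta$. Define
$$C(S)=\{g\in\mathcal A:\ g(\hat u)\le-3\delta\text{ and }g(\hat v)\ge3\delta\text{ for some vertices }u,v\text{ of }S\}.$$
The family $\mathcal C$ of all sets $C(S)$ has at most $M$ members. Every $g\in C(S)$ attains both $\delta$ and $-\delta$ on $S$.

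An affine function $h$ is *normalized* if its gradient has $\ell_1$-norm one. Such a function *crosses* $S$ if it attains both $5\delta$ and $-5\delta$ on $S$. In that case $|h(0)|\le1$. Let $U(h)$ consist of the affine functions whose coefficient vectors are within $\ell_1$-distance $\delta$ of that of $h$. For $g\in U(h)$ we have $|g(\hat v)-h(v)|\le2\delta$. Hence
$$h\text{ crosses }S\quad\Longrightarrow\quad U(h)\subseteq C(S)\ \text{ and }\ \mu(U(h))=\Theta(\delta^{d+1}).\tag2$$

If $f$ is violated, then $\epsilon<2e_{S_f}\le2\Lambda\operatorname{diam}S_f$, so $\operatorname{diam}S_f>4\rho$. Therefore
$$S_f\text{ is crossed by one of the }O(1/\rho)\text{ functions }x_i-j\rho,\quad j\in\mathbb Z,\ 0\le j\rho\le1.\tag3$$
In particular, $\mu(C(S_f))>0$.

For each $f$, the strategy stores a finite list $G_f\subset\mathcal A$, initially empty, and a measure $w_f$, initially $\mu$. It uses two operations.

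*Learning from $S$.* Double $w_f$ on $C(S)$ and add $r$ elements of $C(S)$ to $G_f$. Choose them so that the operation as a whole does not increase
$$\Phi_f=\sum_{C\in\mathcal C:\ C\cap G_f=\emptyset}M^{w_f(C)}.$$

*Slicing $S$ along $g\in C(S)$.* Let $W=\max_Sg-\min_Sg$, and let $\sigma$ be the integer power of two with $W/(2B)<\sigma\le W/B$. Cut $S$ into slices by the hyperplanes $g=j\sigma$, $j\in\mathbb Z$. Triangulate each slice without adding vertices. Then split each resulting simplex at its barycenter into $d+1$ simplices.

A slice has at most $d+3$ facets. It therefore contains at most $\kappa$ children of $S$, where $\kappa$ depends only on $d$.

**Algorithm 3.1** Slicing refinement

1. If $G_f\cap C(S_f)=\emptyset$ for all violated $f$, then every violated $f$ learns from $S_f$.
2. For every violated $f$ with $G_f\cap C(S_f)\neq\emptyset$, slice $S_f$ along an element of this intersection.

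We first show that a single hyperplane is involved in few learning steps. We then charge every learning step to the certificate, and finally count the simplices.

**Lemma 3.1.** *The learning steps of Algorithm 3.1 can always be carried out. For each $f$, a normalized function $h$ crosses at most $O(\log(1/\delta))$ of the simplices from which $f$ learns.*

*Proof.* Initially $\Phi_f\le M^2$. Suppose that this still holds when $f$ learns from $S$. The set $C(S)$ contributes to $\Phi_f$, so $w_f(C(S))\le2$.

Draw $r$ elements independently from the normalized restriction of $w_f$ to $C(S)$. For $C\in\mathcal C$, put $u=w_f(C\cap C(S))$. The doubling multiplies $M^{w_f(C)}$ by $M^u$. The probability that all draws miss $C$ is at most $(1-u/3)^r\le M^{-u}$. Thus $\Phi_f$ does not increase in expectation, and a suitable choice exists.

Consider the $j$-th learning step in which $h$ crosses $S$. By (2), just before this step,
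$$2^{j-1}\mu(U(h))\le w_f(U(h))\le w_f(C(S))\le2.$$
Hence $j=O(\log(1/\delta))$. □

**Lemma 3.2.** *For every simplex $P\subseteq D$ there are $O(1)$ normalized functions with the following property. If $(x,y)\in R_S$, $x\in P$, and $|y-\phi_P(x)|>5e_P+\epsilon$, then $|y-f(x)|>\epsilon$ and one of these functions crosses $S$.*

*Proof.* The first assertion follows from $|f(x)-\phi_P(x)|\le e_P$.

The polytope $P+[-\rho,\rho]^d$ has $O(1)$ facets. Write its facet inequalities as $h_j\ge0$ with normalized $h_j$. Then $h_j\ge\rho$ on $P$.

Suppose that no $h_j$ crosses $S$. Since $h_j(x)\ge\rho\ge5\delta$, we have $h_j\ge-5\delta=-\rho^2$ on $S$. For a vertex $v_i$ of $S$, the point $(v_i+\rho x)/(1+\rho)$ then satisfies all facet inequalities and is within $\rho$ of $v_i$. Consequently, some $v_i'\in P$ is within $2\rho$ of $v_i$. For all convex weights $\lambda_i$,
$$\Big|f\Big(\sum\lambda_iv_i\Big)-\sum\lambda_if(v_i)\Big|\le\Big|f\Big(\sum\lambda_iv_i'\Big)-\sum\lambda_if(v_i')\Big|+4\Lambda\rho\le2e_P+\frac\epsilon2.$$
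Thus $e_S\le2e_P+\epsilon/2$. This gives $|y-\phi_P(x)|\le2e_S+e_P\le5e_P+\epsilon$, a contradiction. □

**Lemma 3.3.** *Let $H=2d(1+\log(1/\delta)/\log B)$. Every simplex obtained from the initial mesh by repeated slicing has generation at most $H$. If the slicing steps use at most $n\ge1$ distinct functions and create at most $\kappa$ children per slice, the total number of simplices is*
$$O\big((nB\log(1/\delta))^d\,H\kappa^H\big).$$

*Proof.* The volume of a convex body is at least $1/d$ times its width in a direction times the volume of any orthogonal section. To see this, take the cones from the section to the two extreme points. Hence a slab occupying a fraction $\tau$ of the width contains at most a fraction $d\tau$ of the volume.

Write $S^+=S+[-\delta/B,\delta/B]^d$, and let $S'$ be a child of $S$. Since $W\ge2\delta$, the function $g$ varies by at most $W/B+4\delta/B\le3W/B$ on $(S')^+$. It varies by at least $W$ on $S^+$. Therefore
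$$\operatorname{vol}(S')^+\le\frac{3d}B\operatorname{vol}S^+\le B^{-1/2}\operatorname{vol}S^+.$$
All these volumes lie between $(2\delta/B)^d$ and $2^d$, which proves the first claim.

Whenever $S$ is sliced along $g$, this function vanishes somewhere on $S$. Thus $|g|\le W<2B\sigma$ on $S$, and only hyperplanes $g=j\sigma$ with $|j|\le2B$ are relevant. Moreover, $2\delta\le W\le2$ leaves $O(\log(1/\delta))$ possible values of $\sigma$. All slicing steps together therefore use $O(nB\log(1/\delta))$ hyperplanes. Their arrangement has $O((nB\log(1/\delta))^d)$ open cells.

Fix an open cell $Z$. It meets at most one slice of any sliced simplex, and hence at most $\kappa$ of its children. By induction, $Z$ meets at most $d!\,\kappa^j$ simplices of generation $j$. Every simplex meets some open cell, so summing over $Z$ and $j\le H$ proves the second claim. □

**Theorem 3.4.** *Let $B=\max\{9d^2,\lceil\exp\sqrt{\ln(1/\delta)}\rceil\}$. Algorithm 2.1 with Algorithm 3.1 terminates. For every $z$ that has a certificate of size $N$, its cost is at most*
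$$\min\{N,\Lambda/\epsilon\}^d\exp\big(O(\sqrt{\log(\Lambda/\epsilon)})\big).$$

*Proof.* Every iteration except the last slices a simplex. The generations and the numbers of children are bounded, so the algorithm terminates. If it returns a point, this point is feasible for $\Pi^+(\mathcal T^*)$, where $\mathcal T^*$ is the certificate. In either case, the last MIP has value at least $z$.

Consider an iteration with value less than $z$ in which learning takes place. Its solution is infeasible for $\Pi^+(\mathcal T^*)$. Hence Lemma 3.2 applies to some $f$ and some $P\in\mathcal T_f^*$ containing $x_f$. This $f$ is violated, learns from $S_f$, and one of the functions associated with $P$ crosses $S_f$. By Lemma 3.1, there are $O(N\log(1/\delta))$ such iterations.

By (3) and Lemma 3.1, each $f$ also learns at most $O(\rho^{-1}\log(1/\delta))$ times in total. When the bound $z$ is first reached, we thus have
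$$|G_f|=O\big(\min\{N,\Lambda/\epsilon\}\log^2(1/\delta)\big).$$
Now apply Lemma 3.3. Both $\log B$ and $H$ are $O(\sqrt{\log(1/\delta)})$, and $\log(1/\delta)=O(\log(\Lambda/\epsilon))$. □

**Remark 3.5.** Evaluating $\Phi_f$ can be avoided by accepting the random draws from the proof of Lemma 3.1. The expectation estimate only needs $w_f(C(S))\le3$, so $\Phi_f$ is a nonnegative supermartingale until it exceeds $M^3$. By the maximal inequality, this happens with probability at most $1/M$. The bound of Theorem 3.4 then holds with probability at least $1-|\mathcal F|/M$.

After $j$ learning steps, the density to be sampled is constant on the cells of an arrangement of $O(j)$ hyperplanes in $\mathbb R^{d+1}$. Given uniform random numbers, a draw therefore takes a number of arithmetic operations polynomial in $j$.

## 4. Incremental Method and Bisections for Sliced Relaxations

The barycentric split in the slicing step serves to preserve orderings. The next proof splices closed walks into a path, as in the construction of Euler tours; compare [8].

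**Lemma 4.1.** *Let $\mathcal S$ be a mesh that is connected through common vertices, and let $a\ne b$ be two of its vertices. After each simplex is split at its barycenter, the mesh has an ordering from $a$ to $b$.*

*Proof.* Consider a simplex with vertices $v_0,\dots,v_d$ and barycenter $m$. Let $S_j$ be the part that omits $v_j$, with indices modulo $d+1$. Since $d\ge2$, there are two traversals that use every part once and visit every $v_i$:

- The closed walk $v_0,v_1,\dots,v_d,v_0$ uses $S_{i+2}$ for the step from $v_i$ to $v_{i+1}$.
- The path $v_0,\dots,v_{d-1},m,v_d$ uses $S_2,\dots,S_d,S_0,S_1$ in this order.

Take a shortest chain of simplices from $a$ to $b$ and traverse its members by paths. As long as some simplex is unused, there is an unused one that shares a vertex with a used one. The current walk visits this vertex, and we insert the closed walk of the unused simplex there. □

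**Theorem 4.2.** *All meshes produced by Algorithm 3.1 can be ordered.*

*Proof.* The initial simplices all contain the main diagonal and can be traversed back and forth between its ends. Suppose that $S$ is sliced. The triangulation of each slice is connected through common vertices, and adjacent slices share a vertex. Apply Lemma 4.1 with the entry and exit of $S$, and substitute the resulting sequence for $S$. □

We now replace slicing by *bisections*, which split a simplex in two at an arbitrary point of one edge.

**Lemma 4.3.** *Let $\alpha>0$, and let parallel hyperplanes divide a simplex into at most $m$ slices. Repeated bisection yields a mesh in which every simplex lies in a slice and every slice contains $O_\alpha(m^\alpha)$ simplices. For $d=2$, a constant number per slice suffices.*

*Proof.* To *cut* a simplex by a hyperplane, repeatedly bisect an edge with endpoints strictly on opposite sides at its intersection with the hyperplane. Both children have one vertex fewer off the hyperplane, so at most $2^d$ pieces result.

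First cut by the parallel hyperplanes through the vertices. This gives $O(1)$ simplices, each with all vertices on two levels. The *rank* of such a simplex is the smaller of its two vertex counts. Let $F_j(m)$ be the least bound per slice that is achievable for all two-level simplices of rank at most $j$ with at most $m$ slices. Put $F_0=0$ and $F=F_d$. Then $F(1)=1$ and $F(m)\le2^{dm}$.

Take a simplex of rank $j$, with $j$ vertices on its top level, say. Divide its slices into at most $q$ consecutive groups of at most $\lceil m/q\rceil$ slices, and cut off the lowest group. Exactly one piece retains all top vertices, because this holds for each bisection. The other pieces above the cut have rank at most $j-1$. Continuing upward with the exceptional piece only, we obtain
$$F_j(m)\le2^dF(\lceil m/q\rceil)+2^dqF_{j-1}(m).$$
For $d=2$ the rank is one, and $q=m$ gives $F(m)\le4$.

In general, use $q=q_j\ge3$ for rank $j$. Then
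$$F(m)\le\sum_{j=1}^dA_jF(\lceil m/q_j\rceil),\qquad A_j=2^d\prod_{i>j}(2^dq_i).$$
Choose $q_d,\dots,q_1$ successively so large that $A_j(2/q_j)^\alpha\le1/d$. For $m\ge\max_jq_j$ we have $\lceil m/q_j\rceil\le2m/q_j<m$, so induction gives $F(m)=O_\alpha(m^\alpha)$. □

**Theorem 4.4.** *For every $\alpha>0$ there is a strategy that bisects each selected simplex at most once per iteration, keeps all meshes ordered, and has cost $O_\alpha(N^d(\Lambda/\epsilon)^\alpha)$ for every bound with a certificate of size $N$. For $d=2$, such a strategy attains the bound of Theorem 3.4.*

*Proof.* Replace each slicing step by the bisection tree of Lemma 4.3. Store the tree and execute a bisection only when its simplex is selected. Learn only if no selected simplex has a pending bisection and the condition in Step 1 of Algorithm 3.1 holds. The bound on $|G_f|$ is unchanged, and the meshes are no larger than if all stored trees were executed.

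For $d=2$, the number $\kappa$ is still constant. In general, there are at most $2B+1$ slices. Given $\beta>0$, Lemma 4.3 yields $\kappa\le B^\beta$ for a sufficiently large constant $B$. Then $\kappa^H=O_\beta(\delta^{-2d\beta})$, and Lemma 3.3 gives the claim for small $\beta$.

Finally, the two children of a bisection can be arranged so that the first contains the old entry and the second contains the old exit. The new vertex links them, so orderings are preserved. □

## 5. Lower Bounds

Write $\xi=(x_f,y_f)_{f\in\mathcal F}$.

**Definition 5.1.** A strategy is *black-box* if its initial meshes and its decisions depend only on $\mathcal F$, $\epsilon$, random bits, and the objective values, vectors $\xi$, and selected simplices seen so far. It may subdivide any simplices into any number of simplices.

This covers the strategies above, red refinement, longest-edge bisection, and splitting at the MIP solution or at a point of largest error. To fix ties, we let the solver return the lexicographically smallest optimal $\xi$, and we select simplices by a fixed rule depending only on $\xi$ and the meshes.

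All our instances are *staged*. Let $X_1,\dots,X_m$ be finite unions of polytopes in the space of $\xi$, each of whose points violates some function by more than $\epsilon$. Let $X_{m+1}=\{0\}$, where $f(0)=0$ for all $f$. With binary variables for the disjunction,
$$\min\{\ell:\ \xi\in X_\ell,\ y_f=f(x_f)\text{ for all }f\}$$
is a problem of type (P). We take its value $z=m+1$ as the target.

The meshes *after stage $\ell$* are those of the first iteration with value greater than $\ell$. Their relaxation misses $X_1,\dots,X_\ell$. For a deterministic black-box strategy, they depend only on these sets, because all earlier MIP solutions do. We may assume that every stage is completed, since the cost is infinite otherwise. Randomized strategies are handled by fixing their random bits and averaging over a finite distribution of instances.

The obstruction is the following property of simplices.

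**Lemma 5.2.** *Let a simplex $S$ be subdivided into simplices, and let a hyperplane $\Gamma$ meet $S$ without containing a vertex of the subdivision. If only one subsimplex $S'$ meets $\Gamma$, then some edge of $S'$ that meets $\Gamma$ ends in a vertex of $S$.*

*Proof.* Since $d\ge2$, two edges $[a,u]$ and $[a,u']$ of $S$ meet $\Gamma$. Both intersection points lie in $S'$. The intersection of $S'$ with either edge is a face of $S'$ containing a point that is not a vertex, so it is an edge of $S'$. These two edges of $S'$ are coplanar. Four vertices of a simplex are never coplanar, so the edges share an endpoint, which must be $a$. □

To exploit this, let $s(x)$ be either $1$ or $1+x_2$, and put $t(x)=x_1/s(x)$. Let $I_0$ be an interval of length $\omega_0$, and let $J$ be the concentric interval of length $3\omega_0$. Suppose that $f=\eta st^2$, with $\eta>0$, wherever $t\in J$.

For a convex combination $x=\sum\lambda_iv_i$ of points in this region, the weights $\lambda_i'=\lambda_is(v_i)/s(x)$ sum to one and satisfy $t(x)=\sum\lambda_i't(v_i)$. Hence
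$$\sum_i\lambda_if(v_i)-f(x)=\eta s(x)\sum_{i<j}\lambda_i'\lambda_j'\big(t(v_i)-t(v_j)\big)^2.\tag4$$
For two points, the right-hand side equals $\eta s(x)\,|t(v_1)-t(x)|\,|t(v_2)-t(x)|$.

Fix $L\ge1$ and set $Q=4(d+1)4^L$ and $\omega_\ell=\omega_0Q^{-2\ell}$. Partition $I_0$ into intervals of length $\omega_\ell$. For $\theta\in I_0$, let $I_\ell$ be the one containing $\theta$, and let $p_\ell$ be the secant of $t\mapsto t^2$ over $I_\ell$. For $1\le\ell\le L$, define the polytope
$$Y_\ell=\big\{(x,y):\ x\in D,\ t(x)\in I_\ell,\ y=\eta s(x)\big(p_\ell(t(x))+\omega_\ell^2/2\big)\big\}.$$
Its points satisfy
$$\eta\omega_\ell^2/2\le y-f(x)\le\eta s(x)\omega_\ell^2.\tag5$$

**Lemma 5.3.** *Let $\epsilon\le\eta\omega_L^2/4$. There are $7L$ hyperplanes such that the widened bands miss $Y_1,\dots,Y_L$ on every mesh whose simplices are not cut by these hyperplanes.*

*Proof.* Take the level sets $t=\min I_\ell+j\omega_\ell/4$ for $-1\le j\le5$ and $1\le\ell\le L$. On a simplex $P$ that meets $\{t\in I_\ell\}$, the function $t$ stays in $J$ and varies by at most $\omega_\ell/4$. The sum in (4) is a variance, so $e_P\le\eta\omega_\ell^2/32$. Thus $6e_P+\epsilon<\eta\omega_\ell^2/2$, and (5) gives the claim. □

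The part of $D$ between two consecutive level sets can be triangulated with $O(1)$ simplices. Hence $O(L)$ simplices suffice for such a mesh.

**Lemma 5.4.** *Let $\theta$ be uniform in $I_0$. Let $\mathcal T^0,\dots,\mathcal T^L$ be successively refined meshes of a fixed set $A\subseteq D$ with $I_0\subseteq t(A)$. Suppose that $\mathcal T^\ell$ depends on $\theta$ only through $I_\ell$ and that its relaxation misses $Y_\ell$ for $\ell\ge1$. With probability at least $1/2$, at least $2^L$ simplices of $\mathcal T^L$ have a vertex $v$ with $t(v)\in J$.*

*Proof.* Call such simplices *local*. Their number does not decrease under refinement.

Call $\ell$ *bad* if $\mathcal T^\ell$ has fewer than $2^L$ local simplices and has a vertex $v$ with $|t(v)-\theta|<\omega_\ell/Q$. Such a vertex belongs to a local simplex. Given $I_\ell$, the mesh is fixed and $\theta$ is uniform in $I_\ell$. Hence $\ell$ is bad with probability at most $2(d+1)2^L/Q=2^{-L-1}$. With probability at least $1/2$, none of $0,\dots,L$ is bad.

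Suppose that this happens and that $\mathcal T^L$ has fewer than $2^L$ local simplices. Then, for every $\ell$,
$$|t(v)-\theta|\ge\omega_\ell/Q\quad\text{for all vertices }v\text{ of }\mathcal T^\ell.\tag6$$
Let $\Gamma$ be the hyperplane $t=\theta$. We claim that, for $\ell\ge1$, both endpoints of any edge of $\mathcal T^\ell$ that meets $\Gamma$ satisfy $|t-\theta|<\omega_{\ell-1}/Q$.

Otherwise, by (6), the edge contains points on opposite sides of $\Gamma$ at which $|t-\theta|$ equals $\omega_{\ell-1}/Q$ and $\omega_\ell/Q$. Let $x$ be the intersection of the edge with $\Gamma$. By (4), the chord of the graph between these points lies above $f(x)$ by
$$\eta s(x)\,\omega_{\ell-1}\omega_\ell/Q^2=\eta s(x)\omega_\ell^2.$$
The sets $R_S$ are convex, so by (5) the relaxation meets $Y_\ell$. This proves the claim.

By the claim and (6), no edge of $\mathcal T^\ell$ that meets $\Gamma$ ends in a vertex of $\mathcal T^{\ell-1}$. By Lemma 5.2, the number of simplices meeting $\Gamma$ therefore at least doubles in each stage. Thus $\Gamma$ meets at least $2^L$ simplices of $\mathcal T^L$. By the claim they are all local, a contradiction. □

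We first apply this to a single quadratic-over-linear function.

**Theorem 5.5.** *For every $L\ge1$ there are a tolerance $\epsilon=2^{-\Theta(L^2)}$ and a finite family of MINLPs with the single nonlinearity $f(x)=x_1^2/(1+x_2)$ whose optimal values have certificates of size $O(L)$, such that the following hold.*

*(a) On some member of the family, any given black-box strategy has cost at least $2^L$ with probability at least $1/2$.*

*(b) For $d=2$, every combination of red refinements and longest-edge bisections, started from the standard triangulation, has cost $\Omega(\epsilon^{-1/2})$ on every member.*

*Proof.* Take $s=1+x_2$, $\eta=1$, $I_0=[0,1/2]$, $\epsilon=\omega_L^2/4$, and the stages $X_\ell=Y_\ell$. Lemma 5.3 provides the certificates, and Lemma 5.4 with $A=D$ gives (a).

For (b), repeated longest-edge bisection of a triangle keeps all angles at least half the smallest initial angle [15]. Red children are similar to their parent, so the same holds for every combination.

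Consider a triangle of diameter $h$ after stage $L$. It contains a horizontal segment of length $\Omega(h)$, so $t$ varies by $\Omega(h)$ on it. Thus the value of $t$ at some vertex differs by $\Omega(h)$ from its values at both other vertices. If $\lambda$ is the barycentric coordinate of that vertex, (4) shows that the interpolant exceeds $f$ by $\Omega(h^2\lambda(1-\lambda))$.

The relaxation misses $Y_L$, so this excess is less than $2\omega_L^2$ wherever $t\in I_L$. There we have $\lambda(1-\lambda)=O(\omega_L^2/h^2)$, and the corresponding part of the triangle has area $O(\omega_L^2)$. The region $\{x\in D:t(x)\in I_L\}$ has area at least $\omega_L$. Covering it takes $\Omega(1/\omega_L)=\Omega(\epsilon^{-1/2})$ triangles. □

To obtain the factor $N^d$ as well, we force one mesh to contain many long simplices and apply Lemma 5.4 inside each of them.

**Theorem 5.6.** *There are constants $c,C>0$, depending only on $d$, with the following property. Let $\epsilon$ be sufficiently small and $C\sqrt{\log(1/\epsilon)}\le N\le\epsilon^{-c}$. For every black-box strategy there is an MINLP with $O(1)$ nonlinearities, all $2$-Lipschitz, whose optimal value has a certificate of size at most $N$ and on which the expected cost is at least*
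$$N^d\exp\big(c\sqrt{\log(1/\epsilon)}\big).$$

*Proof.* For integers $n,L\ge1$, put
$$T=n^d2^L,\qquad K=4(d+1)T,\qquad\gamma=\frac1{4K},\qquad\eta=\frac\gamma{32},\qquad\omega_0=\frac1{6K}.$$
Assume $\epsilon\le\eta\omega_L^2/4$. We use $k$ copies, on disjoint variables, of
$$f(x)=\eta x_1^2+\min\Big\{\max\{0,\gamma-\operatorname{dist}(x_1,\mathbb Z/K)\},\ \min_{i\ge2}\operatorname{dist}(x_i,\mathbb Z/n)\Big\}.$$
Here $k\ge2$ is a constant such that $m=k(d-2)+1$ satisfies
$$m\Big(1-\frac1{d-1}\Big)^{k-1}<1.\tag7$$

A *peak* is a point of $D$ with $x_1\in\mathbb Z/K$ and $x_i\in(\mathbb Z+\frac12)/n$ for all $i\ge2$. At a peak, $f\ge\gamma$. For $i\ge2$, let
$$W_i=\{(x,y):\ x\in D,\ x_i\in\mathbb Z/n,\ y=\gamma/2\}.$$
A mesh *separates* direction $i$ if no simplex contains two peaks with different $i$-th coordinates. This property persists under refinement.

If the relaxation of a mesh misses $W_i$, then the mesh separates $i$. Indeed, the segment between two such peaks contains a point with $x_i\in\mathbb Z/n$. There $f\le\eta$, while the chord has height at least $\gamma$.

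*The instances.* Choose words $u^1,\dots,u^m\in\{2,\dots,d\}^k$ and a copy $j^*$ uniformly at random. The first $m$ stages are the products $X_\ell=\prod_{j=1}^kW_{u_j^\ell}$.

Divide $[0,1]$ into $K$ closed *periods* of length $1/K$. Mark $n$ of them by choosing a uniformly random residue class modulo $K/n$. On the middle half $J$ of a period we have $f=\eta x_1^2$, so the construction of $Y_\ell$ applies with $s=1$. Use the same uniformly random relative position of $\theta$ in all marked periods. Stage $m+\ell$ requires copy $j^*$ to lie in the union of the resulting sets $Y_\ell$ and fixes all other copies at zero.

*The certificates.* By (7) and the union bound, we can assign a direction $i_j\ge2$ to every copy $j\ne j^*$ such that each word $u^\ell$ has $u_j^\ell=i_j$ for some $j\neq j^*$. For copy $j$, triangulate the slabs between the hyperplanes $x_{i_j}\in\mathbb Z/n\pm\eta$. On the slabs around $\mathbb Z/n$ we have $0\le f\le2\eta$. Their widened bands therefore stay below $12\eta+\epsilon<\gamma/2$ and miss $W_{i_j}$. This excludes the first $m$ stages.

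For copy $j^*$, use the hyperplanes of Lemma 5.3 in all marked periods. This excludes the remaining $L$ stages. The certificate has size $O(nL)$.

*The cost.* Fix a deterministic strategy. Suppose that no mesh separates all directions $2,\dots,d$ after stage $\ell-1$. Choose $u^\ell_j$ to be a direction not yet separated by mesh $j$. Completing stage $\ell$ then separates a new direction in some mesh. Since $m>k(d-2)$, there is a choice of words and of $j^*$ for which mesh $j^*$ separates all directions after stage $m$. This choice has probability $\Omega(1)$, and we condition on it.

That mesh is independent of the marked periods and of $\theta$. If it has at least $T$ simplices, the cost is at least $T$. Otherwise, at least half of the periods contain no first coordinate of a vertex.

Take such a period. The $n^{d-1}$ peaks at its left end lie in distinct simplices, and each of these simplices extends across the whole period. If the period is marked, Lemma 5.4 applies with each of them as $A$. The expected number of marked periods of this kind is at least $n/2$, and a final simplex is local for at most $d+1$ periods. The expected number of simplices is therefore at least
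$$\frac1{d+1}\cdot\frac n2\cdot n^{d-1}\cdot\frac{2^L}2=\Omega(n^d2^L).$$

Finally, $\log(4/(\eta\omega_L^2))=O(L^2+\log n)$. For small enough constants $c,c_1>0$, our assumption on $\epsilon$ thus holds for $L=\lfloor c_1\sqrt{\log(1/\epsilon)}\rfloor$ and all $n\le\epsilon^{-c}$. Choose $n=\Theta(N/L)$ so that the certificates have size at most $N$. The expected cost is $\Omega(N^d2^L/L^d)$, and decreasing $c$ if necessary proves the theorem. □

## 6. Conclusion

For Lipschitz nonlinearities of fixed dimension $d\ge2$, and for $N$ in the range of Theorem 5.6, the best worst-case cost of black-box simplicial refinement is
$$N^d\exp\big(\Theta(\sqrt{\log(1/\epsilon)})\big).$$
It is attained by a local strategy that is compatible with the incremental method. In the plane, suitably placed bisections attain it, whereas combinations of red refinement and longest-edge bisection remain polynomial in $1/\epsilon$ in the worst case.

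These results concern the size of the relaxations and not the time needed to solve them. The constants are large, and we have not tested the strategy numerically. It remains open whether bisections attain the optimal bound for $d\ge3$, and whether the bound can be improved when all nonlinearities are bilinear.
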